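# Principal Regression for Covariance Matrices without Common Eigenvectors: Minimax Rates and a Conditional Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal regression seeks a projection of $p$-dimensional data whose log-variance is linear in subject-level covariates. Its high dimensional theory assumes that the covariance matrices have common eigenvectors. This manuscript studies the cost of removing that assumption, for Gaussian data with bounded covariance matrices and a well-identified coefficient. Let $\eta$ measure how far the projection is from being a common eigenvector, and let the number of subjects and the number of observations per subject be of order $p$. The minimax squared error of the coefficient is then of order $1/p$ for every $\eta$. A polynomial-time estimator with squared error $O(1/p+\eta^2/\log p)$ is constructed. Under the non-uniform Gap Exponential Time Hypothesis, no polynomial-time estimator has a worst-case error of smaller order. For fixed $\eta>0$, the weaker hypothesis $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ already excludes every polynomial rate. The examples behind these lower bounds have one binary covariate and condition numbers at most three.

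## 1 Introduction

This manuscript concerns a regression model in which each subject contributes a covariance matrix. Let $y_{it}\sim\mathcal N(0,\Sigma_i)$ be independent vectors in $\mathbb R^p$, for $t=1,\dots,T$ and $i=1,\dots,n$, and put $N=nT$. Let $x_i\in\mathbb R^q$ be fixed covariates that include an intercept. The principal regression model of Zhao et al. (2021) is
$$
\log(\gamma^\top\Sigma_i\gamma)=x_i^\top\beta,\qquad i=1,\dots,n. \tag{1}
$$
We take $\|\gamma\|=1$, since other normalizations only shift the intercept. In neuroimaging, $\gamma$ describes a brain network and $\beta$ describes how its connectivity depends on the covariates.

Zhao, Caffo and Luo (2020) extended the method to $p>T$ through a linear shrinkage shared by all subjects. Their consistency statement assumes that $p/T$ is bounded, that $p/N\to0$, and that all the $\Sigma_i$ have the same eigenvectors, one of which is $\gamma$. The last condition is not part of Model (1). They leave open whether it can be relaxed when $p>T$, even to a partially shared eigenbasis. It is still imposed by He et al. (2024). Green et al. (2026) study a different extension, in which the projection varies between clusters. We know of no rate or lower bound for Model (1) with unrestricted eigenvectors and growing $p$.

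Without common eigenvectors, (1) is a general system of quadratic equations in $\gamma$. Feasibility of such a system is decidable in polynomial time when the number of equations is fixed (Barvinok, 1993). For related optimization problems, Brandão and Harrow (2015) obtained accuracy $\varepsilon$ in time $p^{O(1/\varepsilon^2)}$. A running time of that form would not give a consistent polynomial-time estimator. Computational limits for a low-rank common subspace model are studied by Agterberg (2026). The use of worst-case complexity hypotheses to bound statistical risk follows Zhang et al. (2014), who treated sparse regression; see also Blanc et al. (2025).

The lack of fit of a unit vector $v$ and a coefficient $b$ will be measured by
$$
L(v,b)=\frac1n\sum_{i=1}^n\{v^\top\Sigma_iv-\exp(x_i^\top b)\}^2 .
$$
The departure from a common eigenvector will be measured by a number $\eta\ge0$ such that
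$$
\frac1n\sum_{i=1}^n\|\Sigma_i\gamma-\exp(x_i^\top\beta)\gamma\|^2\le\eta^2. \tag{2}
$$
Put $r=(p+\sqrt{np})/N$. Under the dimension and boundedness conditions of Section 3, which include $\log N\le p=O(T)$, there are three contributions.

1. For each integer $k\ge1$, an estimator computable in time $2^{O(k)}N^{O(1)}$ has expected lack of fit $O(r+\eta^2/k)$. A well-identified $\beta$ can therefore be estimated consistently in polynomial time when $p/N\to0$, with no condition on the eigenvectors.
2. The term $r$ is minimax optimal when $n=O(p)$ or $\eta^2\ge\sqrt{np}/N$.
3. When $n\asymp T\asymp p$, the term $\eta^2/\log N$ obtained in polynomial time cannot be improved in order, under the non-uniform Gap Exponential Time Hypothesis (Gap-ETH). This applies to every polynomial-time procedure, whatever shrinkage or initialization it uses.

Section 2 constructs the estimator. Section 3 states the upper and lower bounds. Section 4 describes the examples, and Section 5 discusses limitations. All proofs are given in the supplementary materials.

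## 2 Method

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\beta$ lies in a known compact box $\mathcal B$. Let $\mathcal B_N\subset\mathcal B$ be a grid of $O(N^q)$ points that comes within $1/N$ of every point of $\mathcal B$. Let $S_i$ and $S_i'$ be the averages of $y_{it}y_{it}^\top$ over two disjoint sets of $\lfloor T/2\rfloor$ observations. For $b\in\mathcal B_N$, put
$$
A_i=S_i-e^{x_i^\top b}I,\qquad A_i'=S_i'-e^{x_i^\top b}I,\qquad W_i=\Sigma_i-e^{x_i^\top b}I .
$$
An unbiased estimator of $L(v,b)$ is
$$
\hat L(v,b)=\frac1n\sum_{i=1}^n(v^\top A_iv)(v^\top A_i'v).
$$
It will be minimized over a list of candidates drawn from normal distributions.

Fix $\epsilon\in(0,1]$. A *state* is a pair $(m,V)$ with $m\in\mathbb R^p$ and $V\succeq\epsilon I$. Write $R=V-\epsilon I$ and $P=mm^\top+R$. Candidates are drawn from $\mathcal N(m,R)$, whose second moment matrix is $P$. A state is updated in one of two ways.

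**Branching.** Suppose the largest eigenvalue $\lambda$ of $V$ exceeds $6\epsilon$, with unit eigenvector $u$. The state then has the three children
$$
(m+\tfrac12\sqrt\lambda\,u,\;V),\qquad (m-\tfrac12\sqrt\lambda\,u,\;V),\qquad (m,\;V-\tfrac12\lambda uu^\top).
$$

**Tilting.** Otherwise, let
$$
\hat G=\frac1n\sum_{i=1}^n\{\operatorname{tr}(A_iP)A_i'+2A_iRA_i'+2A_i'RA_i\}. \tag{3}
$$
Set $G=-I$ if $\operatorname{tr}P<1/2$, set $G=I$ if $\operatorname{tr}P>2$, and set $G=\hat G/\max(1,\|\hat G\|)$ in the remaining case. With $\alpha=1/(720pN)$, compute
$$
\tilde V=(V^{-1}+2\alpha G)^{-1},\qquad \tilde m=\tilde VV^{-1}m .
$$
The only child is $(\tilde m,\tilde V)$, after the eigenvalues of $\tilde V$ below $\epsilon$ have been raised to $\epsilon$.

Progress is measured by the Kullback–Leibler potential
$$
\Psi(m,V)=2\,\mathrm{KL}\{\mathcal N(\gamma,\epsilon I)\,\|\,\mathcal N(m,V)\}\ge0 .
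$$

**Theorem 1.** *Let $\gamma$ be a unit vector, and consider a state with $\Psi\le1/\epsilon$.*

*(i) At a branching step, $\Psi$ decreases by at least $1/4$ for one of the children.*

*(ii) At a tilting step with $\operatorname{tr}\{G(P-\gamma\gamma^\top)\}\ge1/N$, it decreases by at least $1/(720pN^2)$.*

The matrix (3) is designed so that the condition in (ii) holds unless the current draws already fit well. Since $\Psi(0,\epsilon I)=1/\epsilon$, the number of branching steps needed does not depend on $p$.

> **Algorithm 1.** Input: the data and an integer $k\ge1$. By default, $m_0=0$ and $\epsilon=1/k$.
>
> 1. For each $b\in\mathcal B_N$, grow the tree of states rooted at $(m_0,\epsilon I)$. Abandon a path after more than $4k$ branching steps or more than $720kpN^2$ tilting steps.
> 2. Before each tilting step, draw $N$ independent vectors $z\sim\mathcal N(m,R)$. Record $(z/\|z\|,b)$ whenever $\|z\|\ge1/2$.
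> 3. Return a recorded pair $(\hat\gamma,\hat\beta)$ that minimizes $\hat L$. If none was recorded, return any unit vector and any point of $\mathcal B_N$.

The relative entropy argument is that of multiplicative weights (Arora et al., 2012). Conditioning until the covariance is small and then rounding is the idea of Barak et al. (2011). Guruswami and Sinop (2012) implemented such rounding without placing the dimension in the base of the exponential, and Eldan (2020) bounded the entropy cost of reducing a covariance. Algorithm 1 adapts these ideas to normal distributions and to equations observed with noise.

## 3 Asymptotic Properties

The following conditions are used.

**Assumption B1.** $T\ge2$ and $\log N\le p\le\min(C_1T,N)$.

**Assumption B2.** The integer $q$ and the box $\mathcal B$ are fixed, and $\|x_i\|\le C_2$ and $\|\Sigma_i\|\le C_2$ for all $i$.

**Assumption B3.** Model (1) and inequality (2) hold for a unit vector $\gamma$ and some $\beta\in\mathcal B$.

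**Assumption B4.** For some $\kappa>0$, $L(v,b)\ge\kappa\|b-\beta\|^2$ for all unit $v$ and all $b\in\mathcal B$.

The bound $p\le C_1T$ is Assumption A1 of Zhao, Caffo and Luo (2020), and $r\to0$ is equivalent to their condition $p/N\to0$. The spectral bound in B2 is stronger than their moment condition.

Assumption B3 replaces their common eigenvector condition. It holds with $\eta=0$ whenever $\gamma$ is a common eigenvector, whatever the other eigenvectors are. With $\eta=C_2/2$ it adds nothing to Model (1), because each summand in (2) is the variance of a distribution on $[0,C_2]$.

Assumption B4 quantifies the identifiability of $\beta$. In particular, it excludes a second component with a different coefficient in $\mathcal B$. The upper bounds on $L$ do not need it.

For the lower bounds, let $\mathcal F(\eta,\kappa)$ be the class of models satisfying B2–B4 with an intercept and one binary covariate, $C_2=2$ and $\mathcal B=[-1,1]^2$. The *risk* of an estimator is the supremum of $\mathbb E\|\hat\beta-\beta\|^2$ over this class. Below, $\kappa_0>0$ is the absolute constant of Lemma 2.

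An estimator has *cost* $K$ if it is computed by a randomized Boolean circuit of size $K$ from the signs of the data and their binary digits with place values in $[2^{-K},2^K]$. Discretization of this kind follows Ma and Wu (2015). Polynomial-time estimators have polynomial cost.

To state the complexity hypotheses, fix an integer $D$ and $\rho\in(0,1)$. An *$M$-formula* is a 3-CNF formula with between one and $M$ clauses, in which each variable occurs at most $D$ times. It is *far* if every assignment violates at least a fraction $\rho$ of its clauses. Let $\mathsf H(M)$ be the least size of a circuit that accepts all satisfiable $M$-formulas and rejects all far ones.

* If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then $\mathsf H$ is not polynomially bounded for some $(D,\rho)$. This is the PCP theorem with bounded occurrences (Arora et al., 1998; Papadimitriou and Yannakakis, 1991).
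* *Non-uniform Gap-ETH* asserts that $\limsup_M M^{-1}\log\mathsf H(M)>0$ for some $(D,\rho)$. It is the circuit form of the hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017). It is used, for example, by Bennett et al. (2021).

**Proposition 1.** *Let $n\asymp T\asymp p\to\infty$, let $\kappa\in(0,\kappa_0]$ be fixed, and let $\eta=\eta_p\in[0,1]$.*

*(i) The minimax risk is of order $1/p$.*

*(ii) A polynomial-time estimator has risk $O(1/p+\eta^2/\log p)$.*

*(iii) Under non-uniform Gap-ETH, no estimator of polynomial cost has risk $o(1/p+\eta^2/\log p)$. If also $\eta>0$ is fixed, no estimator of cost $2^{o(p)}$ has risk $O(1/p)$.*

*(iv) If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and $\eta>0$ is fixed, no estimator of polynomial cost has risk $O(p^{-a})$ for any $a>0$.*

In this regime, the common eigenvector assumption can thus be relaxed to $\eta^2=O(p^{-1}\log p)$ with no loss in rate for polynomial-time estimators. Under the hypothesis in (iii), a loss is unavoidable once $p\eta^2/\log p\to\infty$.

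Proposition 1 follows from finite-sample results, the first of which controls the noise. For $a,a'\in\mathbb R^n$, let $\langle a,a'\rangle_n=n^{-1}\sum_ia_ia_i'$, with norm $\|\cdot\|_n$. For a list of matrices $(A_i)$, write $A[u,v]=(u^\top A_iv)_{i\le n}$. In the upper bounds, constants depend only on $C_1,C_2,q$ and $\mathcal B$.

**Lemma 1.** *Under B1 and B2, with probability at least $1-Ce^{-p}$, for all $b\in\mathcal B_N$ and all unit $u,v,u',v'$,*
$$
\big|\langle A[u,v],A'[u',v']\rangle_n-\langle W[u,v],W[u',v']\rangle_n\big|
\le C\sqrt r\,\big(\|W[u,v]\|_n+\|W[u',v']\|_n\big)+Cr .
$$

**Theorem 2.** *Under B1–B3, Algorithm 1 runs in time $2^{O(k)}N^{O(1)}$ and satisfies*
$$
\mathbb E L(\hat\gamma,\hat\beta)\le C\Big(r+\frac{\eta^2}{k}\Big).
$$
*If B4 also holds, then $\mathbb E\|\hat\beta-\beta\|^2\le C\min\{1,(r+\eta^2/k)/\kappa\}$.*

The algorithm uses neither $\eta$ nor $\kappa$. When $\gamma$ is a common eigenvector, $k=1$ already gives the rate $r$. This covers a partially shared eigenbasis with $p>T$.

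**Theorem 3.** *Let $n\ge10$, $4\le p\le N$, $0\le\eta\le1$ and $0<\kappa\le\kappa_0$. For an absolute constant $c>0$, every estimator has risk at least*
$$
c\min\left\{1,\ \frac1\kappa\left[\frac pN+\min\Big(\eta^2,\frac{\sqrt{np}}N\Big)\right]\right\}.
$$

This matches Theorem 2 with $k=N$ when $n=O(p)$ or $\eta^2\ge\sqrt{np}/N$. The next theorem is the main lower bound. Its statement involves no unproved hypothesis.

**Theorem 4.** *There are constants $c,C>0$, depending only on $(D,\rho)$, with the following property. Let $1\le M\le\min(n,p)/60$, $p\le N$, $1/N\le\eta\le1$ and $0<\kappa\le\kappa_0$. If an estimator of cost $K$ has risk at most*
$$
c\min\Big\{1,\frac{\eta^2}{\kappa M}\Big\},
$$
*then $\mathsf H(M)\le(KN)^C$.*

By B4 with $\kappa=\kappa_0$, Theorems 3 and 4 also bound the expected lack of fit from below. The last result shows that the computational term disappears when the projection is also well identified.

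**Theorem 5.** *Assume B1–B3, and suppose that for some $\kappa'>0$, $L(v,b)\ge\kappa'\min_\pm\|v\pm\gamma\|^2$ for all unit $v$ and $b\in\mathcal B$. Let $k\ge C\eta^2/\kappa'$ for a sufficiently large $C$. Run Algorithm 1 with $\epsilon=2^{-j}/k$ for $j=0,\dots,\lceil\log_2N\rceil$, taking $m_0$ to be the preceding estimate of $\gamma$ when $j\ge1$. The output with the smallest $\hat L$ satisfies $\mathbb EL\le Cr$.*

## 4 Least Favorable Examples

### 4.1 A five-group design

Let $n\ge10$ and $n_0=\lfloor n/5\rfloor$. A *system* is a list $\mathcal U=(U_1,\dots,U_{n_0})$ of symmetric matrices of a common size, with $\|U_j\|\le1/2$.

* It is *$\eta$-solvable* if some unit $\gamma_0$ has $\gamma_0^\top U_j\gamma_0=0$ and $\|U_j\gamma_0\|\le\eta$ for all $j$.
* It is *$\tau$-far* if $n_0^{-1}\sum_j(v^\top U_jv)^2\ge\tau\|v\|^4$ for all $v$.

Take two systems $\mathcal U,\mathcal U'$ whose sizes sum to at most $p$. Split $\mathbb R^p$ into one block for each system and a remaining block, which may be empty. For $0<\delta\le1/2$, assign the subjects as follows, with $j$ indexing the subjects within a group.

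| Group | Size | Covariate | $\Sigma_i-I$ |
|---|---|---|---|
| 1 | $n_0$ | 0 | $\operatorname{diag}(U_j,0,0)$ |
| 2 | $n_0$ | 0 | $\operatorname{diag}(0,U_j',0)$ |
| 3 | $n_0$ | 0 | $\operatorname{diag}(0,0,I/2)$ |
| 4 | $n_0$ | 0 | $0$ |
| 5 | $n-4n_0$ | 1 | $\operatorname{diag}(\delta I,-\delta I,0)$ |

All eigenvalues lie in $[1/2,3/2]$. The sign of the covariate effect tells which system is solvable.

**Lemma 2.** *There is an absolute $\kappa_0>0$ such that the following holds whenever $0<\kappa\le\kappa_0$ and $\delta^2\le\kappa_0\tau/\kappa$. If $\mathcal U$ is $\eta$-solvable and $\mathcal U'$ is $\tau$-far, the model belongs to $\mathcal F(\eta,\kappa)$ with $\beta=(0,\log(1+\delta))$. If the roles are reversed, it belongs to this class with $\beta=(0,\log(1-\delta))$.*

### 4.2 Systems that encode a formula

For Theorem 3, the two kinds of system are made statistically indistinguishable. For Theorem 4, they are built from formulas.

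**Lemma 3.** *Let $n_0\ge12M$ and $1/N\le\eta\le1$. Each $M$-formula determines a system of matrices of size at most $5M$, whose entries can be computed to $s$ digits in time polynomial in $N$ and $s$. The system is $\eta$-solvable if the formula is satisfiable. It is $(c\eta^2/M)$-far if the formula is far, where $c=c(D,\rho)>0$.*

Each subject carries a signed sum of all the equations that encode the formula. This gives a lack of fit of order $\eta^2/M$, which is the order needed to match Theorem 2. The logarithmic barrier uses $M=O(\log p)$, so the covariance matrices in those examples share all but $O(\log p)$ eigenvectors.

## 5 Discussion

When $n\asymp T\asymp p$, common eigenvectors do not affect the minimax rate for a well-identified coefficient. Their role is computational. Under non-uniform Gap-ETH, removing them changes the best polynomial-time squared error from order $1/p$ to order $1/\log p$.

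The lower bounds are worst-case statements. By Theorem 5, the hard examples necessarily include ones with a weakly identified projection, although their coefficient is well identified. Whether the dependence on $\kappa'$ in that theorem is optimal is not settled here. Theorems 2 and 3 also leave a gap when both $n\gg p$ and $\eta^2\ll\sqrt{np}/N$, and the upper bounds do not cover $p/T\to\infty$. Finally, Algorithm 1 has large constants. Its purpose is to show that the lower bounds can be attained.

# Supplementary Materials

## A Theory and Proof

### A.1 Proof of Theorem 1

Let $(\lambda_j,u_j)$ be the eigenpairs of $V$. Then
$$
\Psi=\sum_{j=1}^p\left[\log\frac{\lambda_j}{\epsilon}-1+\frac{\epsilon+\{u_j^\top(\gamma-m)\}^2}{\lambda_j}\right]\ \ge\ (\gamma-m)^\top V^{-1}(\gamma-m). \tag{A.1}
$$

(i) Put $s=|u^\top(\gamma-m)|/\sqrt\lambda$. If $s\ge1/2$, one of the first two children changes $\Psi$ by $(s-1/2)^2-s^2\le-1/4$. If $s<1/2$, the third child changes it by
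$$
-\log2+\epsilon/\lambda+s^2\le-\log2+\tfrac16+\tfrac14<-\tfrac14 .
$$

(ii) Here $V\preceq6\epsilon I$, so (A.1) gives $\|m-\gamma\|^2\le6$ and hence $\|m\|^2\le12$. Let $f(z)=z^\top Gz$. Write $\mathbb E$ and $\mathbb E_*$ for expectation under $\mathcal N(m,V)$ and $\mathcal N(\gamma,\epsilon I)$.

The density of $\mathcal N(\tilde m,\tilde V)$ is proportional to $e^{-\alpha f}$ times that of $\mathcal N(m,V)$. Thus $\Psi$ changes by $2\alpha\mathbb E_*f+2\log\mathbb Ee^{-\alpha f}$.

Put $H=V^{1/2}GV^{1/2}$ and $h=V^{1/2}Gm$, so that $\|H\|\le6$ and $\|h\|^2\le72$. Using $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,
$$
\begin{aligned}
\log\mathbb Ee^{-\alpha f}
&=-\alpha m^\top Gm-\tfrac12\log\det(I+2\alpha H)+2\alpha^2h^\top(I+2\alpha H)^{-1}h\\
&\le-\alpha\mathbb Ef+(72p+288)\alpha^2 .
\end{aligned}
$$
Since $\mathbb Ef-\mathbb E_*f=\operatorname{tr}\{G(P-\gamma\gamma^\top)\}\ge1/N$, the change is at most
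$$
-2\alpha/N+720p\alpha^2=-1/(720pN^2).
$$
Each summand of (A.1) is nonincreasing in $\lambda_j$ on $(0,\epsilon]$. Raising the small eigenvalues therefore cannot increase $\Psi$. ∎

### A.2 Proof of Proposition 1

Here $r\asymp1/p$, and B1 holds for large $p$. Part (i) follows from Theorem 3 and Theorem 2 with $k=p$. Part (ii) is Theorem 2 with $k=\lceil\log p\rceil$.

For (iii), there is $c_0>0$ with $\mathsf H(M)\ge2^{c_0M}$ for infinitely many $M$. Consider an estimator of polynomial cost. For these $M$, take $p=\lceil2^{aM}\rceil$, with $a>0$ so small that $(KN)^C<2^{c_0M}$ for large $M$.

If $\eta\ge1/N$, Theorem 4 bounds the risk at this $p$ below by a constant times $\eta^2/\log p$. If $\eta<1/N$, that term is $O(1/p)$. Theorem 3 supplies the lower bound of order $1/p$ in both cases. This proves the first claim.

For the second claim, suppose the risk is $O(1/p)$ and take $p=aM$ for a large fixed integer $a$. Theorem 4 then applies for all large $M$. A cost of $2^{o(p)}$ would give $\mathsf H(M)\le2^{o(M)}$.

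For (iv), suppose the risk is $O(p^{-a})$, where we may assume $a\le1$. With $p=\lceil M^{2/a}\rceil$, the risk is $O(M^{-2})$. Theorem 4 then bounds $\mathsf H(M)$ by a polynomial in $M$. ∎

### A.3 Proof of Lemma 1

Put $E_i=S_i-\Sigma_i$ and $E_i'=S_i'-\Sigma_i$. The difference to be bounded is
$$
\langle W[u,v],E'[u',v']\rangle_n+\langle E[u,v],W[u',v']\rangle_n+\langle E[u,v],E'[u',v']\rangle_n .
$$
Let $Z(a)=\|n^{-1}\sum_ia_iE_i\|$, which is a seminorm on $\mathbb R^n$. Fix $a$ and $s\ge p$. Bernstein's inequality for weighted sub-exponential sums (Vershynin, 2018, Theorem 2.8.2) and a $1/4$-net of the sphere give, with probability at least $1-2e^{-s}$,
$$
Z(a)\le C\Big(\|a\|_n\sqrt{\frac sN}+\|a\|_\infty\frac sN\Big)\le C\|a\|_n\frac{s}{\sqrt{pN}} . \tag{A.2}
$$
The last step uses $\|a\|_\infty\le\sqrt n\|a\|_n$ and $p\le C_1T$. The same bound holds for $E'$.

*The product term.* Fix unit $u,v$ and let $a=E[u,v]$. Its entries are independent, with
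$$
\mathbb P(|a_i|>s)\le2\exp\{-cT\min(s,s^2)\}.
$$
Since $\log n\le p\le C_1T$, there is a constant $C'$ such that $\|a\|_\infty\le C'$ with probability at least $1-e^{-7p}$. The variables $\sqrt T a_i\mathbf 1\{|a_i|\le C'\}$ are uniformly sub-Gaussian. Bernstein's inequality for their squares gives $\|a\|_n^2\le C(n+p)/N$ with probability at least $1-Ce^{-7p}$.

Conditionally on $a$, apply (A.2) to $E'$ with $s=7p$. This gives
$$
\Big\|\frac1n\sum_i(u^\top E_iv)E_i'\Big\|\le C\frac{\sqrt{p(n+p)}}N\le Cr .
$$
A union bound over at most $9^{2p}$ pairs from a $1/4$-net, followed by bilinearity, extends this to all unit $u,v$.

*The linear terms.* By symmetry and homogeneity, it suffices to prove $Z(w)\le C\sqrt r$ for all $w=W[u,v]$ with $u,v\in\mathbb R^p$, $b\in\mathcal B_N$ and $\|w\|_n=1$. If $n\le p$, this follows from (A.2) with $s=3p$ on a $1/2$-net of $\{\|w\|_n=1\}$.

Let $n>p$, and put $h=\sqrt{p/n}$ and $j_0=\lceil n/p\rceil$. We use Warren's bound: $s$ real polynomials of degree at most two in $\ell$ variables, with $s\ge\ell\ge2$, have at most $(100s/\ell)^\ell$ sign patterns, zeros included (Matoušek, 2002, Theorem 6.2.1).

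For fixed $b$, apply it to the polynomials $u^\top W_iv-jh$ in $(u,v)$, for $i\le n$ and integers $|j|\le j_0$. They have at most $(250n^2/p^2)^{2p}$ sign patterns. The pattern determines
$$
\mathcal I=\{i:|w_i|>j_0h\}\qquad\text{and}\qquad \tilde w_i=h\lfloor w_i/h\rfloor\mathbf 1\{i\notin\mathcal I\}.
$$
Since $\sum_iw_i^2=n$ and $j_0h\ge1/h$, we have $|\mathcal I|\le p$. Hence $w=w'+w''$, where $\|w''\|_\infty\le h$, $\|w'\|_n\le2$, and $w'$ lies in the span of $\tilde w$ and the coordinate vectors indexed by $\mathcal I$.

These spans have dimension at most $p+1$. As $\log N\le p$, there are at most $\exp\{Cp\log(en/p)\}$ of them over all $b\in\mathcal B_N$. Apply (A.2) with $s=Cp\log(en/p)$ to a $1/2$-net of the unit sphere of each span. Uniformly,
$$
Z(w')\le C\sqrt{p/N}\,\log(en/p)\le C\sqrt{p/N}\,(n/p)^{1/4}\le C\sqrt r .
$$
Finally, $Z$ attains its maximum over $[-h,h]^n$ at a vertex. The first bound in (A.2), with $s=2n$ and a union bound over the $2^n$ vertices, gives $Z(w'')\le Ch\sqrt{n/N}\le C\sqrt r$. The failure probabilities sum to at most $Ce^{-p}$. ∎

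### A.4 Proof of Theorem 2

Work on the event of Lemma 1, and note that $1/N\le r\le2$. We prove the following claim. If $\epsilon\le1/k$ and $\|m_0-\gamma\|^2\le k\epsilon$, then with probability at least $1-e^{-N/24}$ over the draws,
$$
L(\hat\gamma,\hat\beta)\le C_3\,\omega,\qquad\text{where }\omega=r+\epsilon\eta^2. \tag{A.3}
$$
Fix $b\in\mathcal B_N$ within $1/N$ of $\beta$. By B2 and B3,
$$
\|W[\gamma,\gamma]\|_n\le C/N,\qquad \frac1n\sum_i\|W_i\gamma\|^2\le2\eta^2+C/N^2. \tag{A.4}
$$

*Step 1: a tilting step makes progress unless the draws fit well.* Consider a tilting state with $1/2\le\operatorname{tr}P\le2$. It has $0\preceq R\preceq5\epsilon I$. Let $\zeta\sim\mathcal N(0,R)$ and $z=m+\zeta$. In Steps 1–3, expectations are taken with the data held fixed. Define
$$
J=\frac1n\sum_i\big[\{\operatorname{tr}(W_iP)\}^2+4\operatorname{tr}(W_iRW_iP)\big].
$$
The variable $z^\top W_iz$ has mean $\operatorname{tr}(W_iP)$ and variance $4m^\top W_iRW_im+2\operatorname{tr}(W_iRW_iR)$. Therefore
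$$
\mathbb E\|W[z,z]\|_n^2\le J. \tag{A.5}
$$
Let $G_0$ be the matrix (3) with $W_i$ in place of both $A_i$ and $A_i'$, so that $\operatorname{tr}(G_0P)=J$. For every $v\in\mathbb R^p$,
$$
v^\top\hat Gv=\mathbb E\langle A[z,z],A'[v,v]\rangle_n+4\,\mathbb E\langle A[\zeta,v],A'[\zeta,v]\rangle_n ,
$$
and the same identity holds for $G_0$ and $W$. Put
$$
F(v)=\mathbb E\|W[\zeta,v]\|_n^2=\frac1n\sum_iv^\top W_iRW_iv .
$$
Lemma 1, homogeneity, (A.5) and the Cauchy–Schwarz inequality give
$$
|v^\top(\hat G-G_0)v|\le C\sqrt r\Big\{\sqrt J\|v\|^2+\|W[v,v]\|_n+\|v\|\sqrt{F(v)}\Big\}+Cr\|v\|^2. \tag{A.6}
$$
As the $W_i$ are bounded, this implies $\|\hat G\|\le C$.

Average (A.6) over an independent copy $v$ of $z$. Since $\mathbb EF(v)\le J/4$, we get
$$
\operatorname{tr}(\hat GP)\ge J-C\sqrt{rJ}-Cr .
$$
Next take $v=\gamma$. By (A.4) and $\|R\|\le5\epsilon$, we have $F(\gamma)\le C\omega$ and $\gamma^\top G_0\gamma\le C\sqrt{rJ}+C\omega$. By (A.6), the last bound also holds for $\hat G$. Hence
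$$
\operatorname{tr}\{\hat G(P-\gamma\gamma^\top)\}\ge J-C\sqrt{rJ}-C\omega .
$$
For a sufficiently large constant $C_*$, the inequality $J>C_*\omega$ therefore implies $\operatorname{tr}\{G(P-\gamma\gamma^\top)\}\ge\omega\ge1/N$.

*Step 2: a good state is reached.* Call a tilting state *good* if $1/2\le\operatorname{tr}P\le2$ and $J\le C_*\omega$. If the trace lies outside this interval, the choice $G=\pm I$ gives $\operatorname{tr}\{G(P-\gamma\gamma^\top)\}\ge1/2\ge1/N$. Thus every tilting state that is not good satisfies the condition in Theorem 1(ii).

The root has $\Psi=\|m_0-\gamma\|^2/\epsilon\le k\le1/\epsilon$. Follow the children provided by Theorem 1. Since $\Psi\ge0$, at most $4k$ branching steps and $720kpN^2$ tilting steps occur before a good state is reached. The path is not abandoned before then.

*Step 3: a good candidate is drawn and selected.* At that state, $\mathbb E\|z\|^2=\operatorname{tr}P\ge1/2$ and $\mathbb E\|z\|^4\le3(\operatorname{tr}P)^2$. The Paley–Zygmund inequality gives $\mathbb P(\|z\|\ge1/2)\ge1/12$. By (A.5) and Markov's inequality,
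$$
\mathbb P(\|W[z,z]\|_n^2>24C_*\omega)\le1/24 .
$$
Since $L(z/\|z\|,b)=\|W[z,z]\|_n^2/\|z\|^4$, each draw produces a recorded pair with $L\le384C_*\omega$ with probability at least $1/24$. Lemma 1 also gives
$$
|\hat L-L|\le L/2+Cr \tag{A.7}
$$
for all unit vectors and all grid points. The selected pair therefore satisfies (A.3).

The default values of $m_0$ and $\epsilon$ meet the conditions of the claim. The total failure probability is at most $Ce^{-p}+e^{-N/24}\le C/N$, and $L$ is bounded. This proves the bound on $\mathbb EL$. The bound for $\hat\beta$ follows from B4 and the compactness of $\mathcal B$.

*Step 4: running time.* Each of the $O(N^q)$ trees has at most $3^{4k+1}$ paths, each of length $O(kpN^2)$. Every step consists of polynomially many standard matrix operations and normal draws.

Finite precision suffices. All states satisfy $\epsilon I\preceq V\preceq7\epsilon I$. By (A.1), the followed path has $\|m\|<4$, so states with $\|m\|>5$ may be discarded. The data are bounded by $CN$ outside an event of probability $O(1/N)$. On this range, $\Psi$, $\hat L$ and the tilting formulas have Lipschitz constants polynomial in $N/\epsilon$. An approximate eigendecomposition is exact for a nearby state. Working to accuracy $(\epsilon/N)^C$ thus loses at most half of each decrease in Theorem 1, and the argument holds with both step limits doubled. The bit complexity is $2^{O(k)}N^{O(1)}$. ∎

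### A.5 Proof of Lemma 2

Consider the first case; the second is symmetric. Assumption B2 is immediate, and B3 holds with $\gamma=(\gamma_0,0,0)$.

To verify B4, take a unit $v=(v_1,v_2,v_3)$ and $b=(b_0,b_1)\in\mathcal B$, and put $\ell=3\sqrt{L(v,b)}$. Every group has at least $n/9$ subjects, so its root mean squared residual is at most $\ell$. Groups 4, 2 and 3 give, in turn,
$$
|1-e^{b_0}|\le\ell,\qquad \sqrt\tau\,\|v_2\|^2\le2\ell,\qquad \|v_3\|^2\le4\ell .
$$
In Group 5, $v^\top\Sigma_iv=1+\delta-\delta(2\|v_2\|^2+\|v_3\|^2)$. Hence
$$
|1+\delta-e^{b_0+b_1}|\le\ell\,(3+4\delta/\sqrt\tau).
$$
The logarithm is Lipschitz on $[e^{-2},\infty)$. Therefore $\|b-\beta\|^2\le C_0(1+\delta^2/\tau)L(v,b)$ for an absolute $C_0$. Taking $\kappa_0=1/(2C_0)$ gives B4. ∎

### A.6 Proof of Theorem 3

For a random system, consider the marginal law of $T$ observations from each $\mathcal N(0,I+U_j)$, $j\le n_0$. Suppose that a random $\eta$-solvable system and a random $\tau$-far system, of the same size at most $p/2$, induce laws $\mathbb Q_1$ and $\mathbb Q_0$ with $\chi^2(\mathbb Q_1\|\mathbb Q_0)\le1/4$. Their total variation distance is then at most $1/4$.

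Insert independent copies of these systems into the five-group design in the two possible orders, with $\delta^2=\min(1/4,\kappa_0\tau/\kappa)$. The two data laws are within total variation distance $1/2$. By Lemma 2, their slopes have opposite signs and absolute values at least $\delta/2$. Under one of the two priors, any estimator misses the sign with probability at least $1/4$. Its risk is therefore at least
$$
\delta^2/16\ge c\min(1,\tau/\kappa).
$$

It remains to construct two such pairs. We use the second moment method for spiked covariances, as in Berthet and Rigollet (2013). Let $d=\lfloor p/2\rfloor-1\ge p/5$. Let $u,u'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and put $s=u^\top u'$. Since $\sqrt d\,s$ is sub-Gaussian with variance proxy one,
$$
\mathbb E\exp(ds^2/10)\le(1-1/5)^{-1/2}<5/4. \tag{A.8}
$$
For $|a|,|a'|\le1/2$, a Gaussian integral shows that the likelihood ratios of $\mathcal N(0,I+auu^\top)$ and $\mathcal N(0,I+a'u'u'^\top)$ with respect to $\mathcal N(0,I)$ have inner product $(1-aa's^2)^{-1/2}$.

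*The term $p/N$.* Let $\theta^2=d/(10N)$. The system $U_j=\theta(I_d-uu^\top)$ is $0$-solvable, and the system $U_j=\theta I_d$ is $\theta^2$-far. After rescaling the observations,
$$
1+\chi^2=\mathbb E\Big\{1-\frac{\theta^2s^2}{(1+\theta)^2}\Big\}^{-n_0T/2}\le\mathbb E\exp(N\theta^2s^2)<5/4 .
$$
So $\tau=p/(50N)$ is admissible. In these examples all the $\Sigma_i$ have a common eigenbasis containing $\gamma$.

*The second term.* It suffices to treat $n>p$ and $\eta>0$, since otherwise the first term dominates. Let $\theta^2=c_1\min(\eta^2,\sqrt{np}/N)$ for a small absolute $c_1$. Then $T\theta^2\le c_1$ and $nT^2\theta^4\le c_1^2p$.

Work in $\mathbb R^{1+d}$. For odd $j$, both systems have $U_j=\theta\operatorname{diag}(1,-I_d)$. For even $j$, with independent uniform signs $\xi_j$, they have respectively
$$
U_j=\theta\xi_j\operatorname{diag}(1,-uu^\top)\qquad\text{and}\qquad U_j=\theta\xi_j\operatorname{diag}(1,0).
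$$
The first is $\eta$-solvable with $\gamma_0=(1,u)/\sqrt2$. The second is $(\theta^2/15)$-far, because for $v=(v_0,w)$,
$$
\frac1{n_0}\sum_j(v^\top U_jv)^2\ge\frac{\theta^2}3\big\{(v_0^2-\|w\|^2)^2+v_0^4\big\}\ge\frac{\theta^2}{15}\|v\|^4 .
$$

Fix an even $j$. The first coordinates of its $T$ observations have the same law under both systems. Let $\pi_\pm$ be their density given $\xi_j=\pm1$. The posterior mean of $\xi_j$ given these coordinates is $\mu=(\pi_+-\pi_-)/(\pi_++\pi_-)$, and
$$
\mathbb E\mu^2=\int\frac{(\pi_+-\pi_-)^2}{2(\pi_++\pi_-)}\le\int(\sqrt{\pi_+}-\sqrt{\pi_-})^2\le\mathrm{KL}(\pi_+\|\pi_-)\le CT\theta^2 .
$$
Given $u$, the likelihood ratio for this subject is $\sum_{\xi=\pm1}\frac{1+\xi\mu}2\Lambda_{u,\xi}$. Here $\Lambda_{u,\xi}$ is the likelihood ratio of the other coordinates for $\mathcal N(0,I-\theta\xi uu^\top)$ against $\mathcal N(0,I)$. Under $\mathbb Q_0$, those coordinates are independent of $\mu$.

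Put $f_\pm=(1\mp\theta^2s^2)^{-T/2}$. The likelihood ratios for $u$ and $u'$ then have inner product
$$
\frac{f_++f_-}2+\frac{f_+-f_-}2\,\mathbb E\mu^2\le1+CT^2\theta^4s^2 ,
$$
by Taylor's theorem, $T\theta^2\le c_1$ and $s^4\le s^2$. Multiplying over subjects gives
$$
1+\chi^2\le\mathbb E\exp(CnT^2\theta^4s^2).
$$
By (A.8), this is below $5/4$ when $c_1$ is small. Taking the larger of the two values of $\tau$ proves the theorem. ∎

### A.7 Proof of Lemma 3

Let the formula have $M'\le M$ clauses, repeating literals so that each clause has three. Introduce a real variable for each Boolean variable that occurs, and a further variable $z_c$ for each clause $c$. Together they form $z\in\mathbb R^d$, with $M'\le d\le4M'$.

To a literal on variable $a$, associate $\ell=1-z_a$ if it is positive and $\ell=z_a$ if it is negated. Let $(f_e)$ be the following $d+2M'$ polynomials:
$$
z_a^2-z_a\quad(a\le d),\qquad z_c-\ell_1\ell_2\quad\text{and}\quad z_c\ell_3\quad(\text{for each clause }c).
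$$
Put $\Phi(z)=\sum_ef_e(z)^2$. A satisfying assignment gives a zero of $\Phi$.

Suppose the formula is far, and round an arbitrary $z$ to a nearest Boolean assignment. In each violated clause, the unrounded values satisfy $\ell_1,\ell_2,\ell_3\ge1/2$. If $z_c\le1/8$, then $|z_c-\ell_1\ell_2|\ge1/8$. Otherwise $z_c\ell_3\ge1/16$. In addition, $(s^2-s)^2\ge s^4/4-4$ for every real $s$. These facts give
$$
\Phi(z)\ge\frac{\rho d}{1024},\qquad \Phi(z)\ge\frac{\|z\|^4}{4d}-4d. \tag{A.9}
$$

For $v=(v_0,w)\in\mathbb R^{1+d}$, define symmetric matrices $Q_e$ by homogenization:
$$
v^\top Q_ev=\frac{v_0^2}{d}\,f_e(z),\qquad z=\sqrt d\,w/v_0 .
$$
Since $\|v\|^2=v_0^2(1+\|z\|^2/d)$, the second bound in (A.9) gives $\|v\|^4\le v_0^4(34+8\Phi/d)$. For a far formula, the first bound then gives
$$
\sum_e(v^\top Q_ev)^2=\frac{v_0^4\Phi}{d^2}\ge\frac{\|v\|^4}{d}\cdot\frac{\Phi/d}{34+8\Phi/d}\ge\frac{c\|v\|^4}{M}. \tag{A.10}
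$$
The inequality between the outer terms extends to $v_0=0$ by continuity.

For any formula, $|v^\top Q_ev|\le C(v_0^2/d+\sum_aw_a^2)$, where the sum runs over the variables of $f_e$. There are at most $3d$ polynomials, and each variable appears in at most $D+3$ of them. Hence
$$
\sum_e|v^\top Q_ev|\le C_D\|v\|^2. \tag{A.11}
$$

Take the smallest Sylvester Hadamard matrix with at least $d+2M'$ columns. Its order is at most $12M\le n_0$. Assign one column to each $e$, and repeat the rows cyclically to obtain signs $\sigma_{je}$ for $j\le n_0$. Let $\theta$ be a power of two with $\eta/(4C_D)<\theta\le\eta/(2C_D)$, and set
$$
U_j=\theta\sum_e\sigma_{je}Q_e .
$$
By (A.11), $\|U_j\|\le\eta/2$. A satisfiable formula therefore gives an $\eta$-solvable system. The columns are orthogonal, and complete cycles contain at least half of the $n_0$ rows. Thus
$$
\frac1{n_0}\sum_j(v^\top U_jv)^2\ge\frac{\theta^2}2\sum_e(v^\top Q_ev)^2 .
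$$
By (A.10), a far formula gives a $(c\eta^2/M)$-far system. The entries involve only rational arithmetic and $\sqrt d$, which gives the stated computing time. ∎

### A.8 Proof of Theorem 4

Let $\tau=c\eta^2/M$ be as in Lemma 3. Let $\delta$ be the largest power of two with $\delta^2\le\min(1/4,\kappa_0\tau/\kappa)$. Choose the constant in the theorem so that the assumed risk is at most $\delta^2/16$.

*Step 1: the estimator compares two formulas.* Given $M$-formulas $\phi,\psi$, build their systems and the five-group model. This is possible because $n,p\ge60M$. Simulate the data and run the estimator. Output 1 if the estimated slope is positive, and 2 otherwise.

Suppose one formula is satisfiable and the other is far. By Lemmas 2 and 3, the model lies in $\mathcal F(\eta,\kappa)$. Its slope has absolute value at least $\delta/2$. By Markov's inequality, the output is the position of the satisfiable formula with probability at least $3/4$.

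The simulation takes polynomially many bit operations in $K$ and $N$. Indeed, the covariance matrices have eigenvalues in $[1/2,3/2]$ and efficiently computable entries. Numerical Gaussian sampling can therefore be coupled to exact sampling with coordinatewise error at most $2^{-K}/(CNp)$, outside an event of probability $1/200$. For large $C$, the probability that some exact coordinate is this close to a multiple of $2^{-K}$ is at most $1/200$. The digits read by the estimator thus agree under the coupling with probability at least $0.99$.

Each formula has an encoding of $O(M\log 2M)$ bits. After a majority vote over $O(M\log2M)$ repetitions, a union bound shows that one choice of the random bits works for all such pairs (Adleman, 1978). This gives a deterministic circuit $\mathsf S(\phi,\psi)\in\{1,2\}$ of size $(KN)^{O(1)}$. It selects the satisfiable formula whenever the other one is far.

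*Step 2: comparisons decide a single formula.* We adapt the tournament argument of Ko (1983). Say that $\phi$ *survives* $\psi$ if $\mathsf S(\phi,\psi)=1$ or $\mathsf S(\psi,\phi)=2$. Of any two formulas, equal or not, at least one survives the other. A far formula never survives a satisfiable one.

By counting ordered pairs, every nonempty set of satisfiable formulas contains a formula that at least half of the set survives. Start from the set of all satisfiable $M$-formulas. Choose such a formula, delete those that survive it, and repeat. This yields satisfiable formulas $\psi_1,\dots,\psi_s$, with $s=O(M\log2M)$, such that every satisfiable $M$-formula survives at least one of them.

Hardwire this list, and accept $\phi$ exactly when it survives some $\psi_j$. The resulting circuit accepts all satisfiable formulas, rejects all far ones, and has size at most $(KN)^C$. ∎

### A.9 Proof of Theorem 5

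We may assume $\eta\le C_2$. The event of Lemma 1 does not depend on $m_0$, and B3 is unchanged when $\gamma$ is replaced by $-\gamma$. With $\epsilon_j=2^{-j}/k$, the claim (A.3) therefore applies in round $j$ whenever $\min_\pm\|m_0\pm\gamma\|^2\le k\epsilon_j$. This condition holds in round 0.

Suppose (A.3) holds in round $j$ and $\epsilon_j\eta^2>r$. For $k\ge4C_3\eta^2/\kappa'$, the output of that round satisfies
$$
\min_\pm\|\hat\gamma\pm\gamma\|^2\le2C_3\epsilon_j\eta^2/\kappa'\le k\epsilon_{j+1}.
$$
So the claim applies in the next round.

The induction continues until $\epsilon_j\eta^2\le r$, or until the last round, where $\epsilon_j\eta^2\le C/N$. In either case some output has $L\le Cr$, and by (A.7) so does the selected one. The total failure probability is at most $Ce^{-p}+(2+\log_2N)e^{-N/24}\le C/N$. Since $L$ is bounded, $\mathbb EL\le Cr$. ∎
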